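# A short proof of the oracle property of partial group SCAD for longitudinal data, under corrected conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao and Xue (2012) stated the consistency, sparsity and asymptotic normality of the partial group SCAD estimator in varying coefficient partially linear models. We derive all three from one quadratic inequality and one weak law of large numbers. The setting is theirs: fixed dimensions, boundedly many observations per subject, and a number of knots of optimal order. Their conditions are insufficient as printed. We add identifiability, two moment conditions and, only for tuning parameters that do not vanish, a margin condition. Counterexamples show that none of these can be omitted. With their rates for the tuning parameters, the oracle estimator is then the unique global minimizer with probability tending to one. The stated normal limit holds if and only if an explicit bias is $o(n^{-1/2})$, which is true under a Hölder condition on the covariate moments but not in general.

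**Keywords** Varying coefficient model · Longitudinal data · Group SCAD · Oracle property

## 1 Introduction

When subjects are followed over time, some covariate effects may change while others stay constant. This situation is described by the varying coefficient partially linear model

$$Y(t)=X(t)^T\theta_0(t)+Z(t)^T\beta_0+\epsilon(t),\qquad t\in[0,1], \tag{1}$$

in which $\theta_0$ consists of $p$ unknown functions and $\beta_0$ of $q$ unknown constants.

Building on the SCAD penalty of Fan and Li (2001) and the group version used by Wang et al. (2008), Zhao and Xue (2012) proposed a penalized spline estimator that selects variables in both parts of Model (1). Their main result is its oracle property, stated as three theorems. They obtain the rate by expanding the penalty on a sphere, sparsity by examining signs of derivatives, and normality by eliminating the spline coefficients from perturbed estimating equations.

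The closest alternative approach is that of Kim et al. (2008). For linear models, they compared the SCAD criterion directly with its value at the oracle estimator, and our proof of sparsity is a blockwise form of their comparison. Related global results were given by Huang et al. (2012) for the group MCP and by Xue and Qu (2012) for varying coefficient models. Cheng et al. (2014) treated local group SCAD minimizers for longitudinal data with bounded covariates. After such a comparison, the oracle estimator itself must still be analysed. Ahmad et al. (2005) did this for independent observations with compactly supported covariates, working with the empirical projection onto the series space.

Our proof is simpler in two respects. Firstly, the penalty is handled by a single inequality, (9) below, which gives both the rate and sparsity without any Taylor expansion or sign analysis. Secondly, the empirical projection is not needed. We multiply the normal equations by one nonrandom matrix, and a single truncation lemma controls the Gram matrix and both resulting design remainders. The only other limit theorem used is the central limit theorem for i.i.d. vectors. The choice of multiplier follows the Riesz representer idea of sieve estimation (see Shen 1997), and the product form of the bias goes back to Donald and Newey (1994).

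We do not prove the theorems under the printed conditions alone, because they are false under those conditions. We prove all their conclusions after adding the following hypotheses:

- the model is identifiable;
- the covariates have a moment of order $2+1/r$, where $r$ is the smoothness of $\theta_0$, and their products with the error have a second moment;
- if the tuning parameters do not vanish, the signals are not too close to the point where the penalty becomes flat;
- for the normal limit, a certain bias is $o(n^{-1/2})$.

None of these can be dropped, and the last is necessary and sufficient given the others.

Section 2 states the results, Sect. 3 gives the counterexamples, and Sect. 4 discusses the scope of the argument. The original conditions and the proofs of the theorems are in the Appendix.

## 2 Oracle property of partial group SCAD

The $n$ subjects are i.i.d. Subject $i$ is observed at the jumps of a counting process $N_i$, which has intensity $f$ and at most $n_0$ jumps. Dependence within a subject is unrestricted, and $p,q,n_0$ are fixed. Put $V=(X^T,Z^T)^T$. For a function $\phi$ of $(t,V(t),\epsilon(t))$, write

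$$P_n\phi=\frac1n\sum_{i=1}^n\int_0^1\phi(t,V_i(t),\epsilon_i(t))\,dN_i(t),\qquad P\phi=E(P_n\phi).$$

As in Zhao and Xue (2012), the observation times are independent of the covariates and the observed errors have conditional mean zero. That is, for functions $\phi$ of $(t,V(t))$,

$$P\phi=\int_0^1E\phi(t,V(t))f(t)\,dt,\qquad P(\phi\epsilon)=0, \tag{2}$$

whenever the integrals exist. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the $L^2[0,1]$ norm, and $v^{\otimes2}=vv^T$.

Let $B=(B_1,\dots,B_L)^T$ be the B-splines of degree $M\ge r-1$ with $K$ interior knots, so that $L=K+M+1$. The original requirement $K=O_p(n^{1/(2r+1)})$ is read, as in the original proofs, as an exact nonrandom order. Thus throughout

$$K\asymp n^{1/(2r+1)},\qquad \delta_n:=n^{-r/(2r+1)}\asymp K^{-r}\asymp\sqrt{K/n}. \tag{3}$$

Put $H=\int_0^1BB^Tdt$ and $\|\gamma_k\|_H=(\gamma_k^TH\gamma_k)^{1/2}$. The estimators $\hat\beta$ and $\hat\theta_k=B^T\hat\gamma_k$ minimize

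$$Q=P_n\Big(Y-\sum_{k=1}^pX_kB^T\gamma_k-Z^T\beta\Big)^2+\sum_{k=1}^pp_{\lambda_{1k}}(\|\gamma_k\|_H)+\sum_{l=1}^qp_{\lambda_{2l}}(|\beta_l|), \tag{4}$$

which is the original criterion divided by $n$. The SCAD penalty is given by $p_\lambda(0)=0$ and $p'_\lambda(w)=\min\{\lambda,(a\lambda-w)_+/(a-1)\}$, with $a>2$ fixed.

Let the nonzero coefficients be $\theta_{10},\dots,\theta_{d0}$ and $\beta_{10},\dots,\beta_{s0}$. We call them *active*, and a star denotes restriction to them. The *oracle estimator* is the unpenalized least squares fit with all other coefficients set to zero. Choose $\gamma_{k0}$ so that $R_k=\theta_{k0}-B^T\gamma_{k0}$ is uniformly $O(K^{-r})$, with $\gamma_{k0}=0$ for $k>d$. Define

$$a_n=\max_{k\le d,\;l\le s}\big\{p'_{\lambda_{1k}}(\|\gamma_{k0}\|_H),\;p'_{\lambda_{2l}}(|\beta_{l0}|)\big\}.$$

Let $\lambda^+$ be the largest tuning parameter of an active coefficient, and $\lambda^-$ the smallest tuning parameter of an inactive one.

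The original conditions C1–C6 are restated in the Appendix. The additional conditions are as follows.

**C7** $P\{Z^Tv-X^Tg(t)\}^2>0$ for every $v\ne0$ and every square integrable $g$.

**C8** $P(|V|^2\epsilon^2)<\infty$ and $P|V|^{2+1/r}<\infty$.

**C9** $\tau_n/\delta_n\to\infty$, where $\tau_n=\min_{k\le d,\,l\le s}\big\{\big|\|\gamma_{k0}\|_H-a\lambda_{1k}\big|,\ \big||\beta_{l0}|-a\lambda_{2l}\big|\big\}$.

If $\lambda^+\to0$, then C5 and C9 hold automatically and $a_n=0$ for large $n$. The first theorem gives the rate of convergence.

**Theorem 1** *Assume C1–C5 and C7–C9. With probability tending to one, $Q$ has a local minimizer such that*

(i) $|\hat\beta-\beta_0|=O_p(\delta_n+a_n)$,

(ii) $\|\hat\theta_k-\theta_{k0}\|=O_p(\delta_n+a_n)$, $k=1,\dots,p$.

*If $\lambda^+\to0$, these bounds hold for every global minimizer.*

For sparsity we require

$$\lambda^+\to0,\qquad \lambda^-/\delta_n\to\infty. \tag{5}$$

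This is weaker than the original requirement, which imposes both limits on all the tuning parameters.

**Theorem 2** *Assume C1–C4, C7, C8 and (5). With probability tending to one, the oracle estimator is the unique global minimizer of $Q$, and*

(i) *$\hat\beta_l=0$ exactly for $l=s+1,\dots,q$,*

(ii) *$\hat\theta_k\equiv0$ exactly for $k=d+1,\dots,p$.*

*Any sequence of local minimizers with the rates in Theorem 1 also equals the oracle estimator with probability tending to one.*

So the global minimizer and the local minimizer of Theorem 1 define the same estimator. To describe its limit law, put

$$\mu(t)=\{E(X^*X^{*T}\mid t)\}^{-1}E(X^*Z^{*T}\mid t),\qquad D=Z^*-\mu^TX^*,$$

$$\Gamma=PD^{\otimes2},\qquad \Omega=E\Big(\int_0^1D\epsilon\,dN\Big)^{\otimes2},\qquad \Sigma=\Gamma^{-1}\Omega\Gamma^{-1}.$$

Let $\mu_n$ minimize $P|Z^*-g^TX^*|^2$ over $d\times s$ matrices $g$ of splines, and put

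$$D_n=Z^*-\mu_n^TX^*,\qquad \Gamma_n=PD_n^{\otimes2},\qquad \rho_n=P(D_nX^T\theta_0).$$

Note that $\mu_n$, $\Gamma_n$ and $\rho_n$ are nonrandom.

**Theorem 3** *Under the assumptions of Theorem 2, $\sqrt n(\hat\beta^*-\beta_0^*-\Gamma_n^{-1}\rho_n)\xrightarrow{\mathcal L}N(0,\Sigma)$. The conclusion*

$$\sqrt n(\hat\beta^*-\beta_0^*)\xrightarrow{\mathcal L}N(0,\Sigma) \tag{6}$$

*holds if and only if $\sqrt n\rho_n\to0$. In particular, it holds if $\mu$ is Hölder continuous with exponent greater than $1/2$.*

*Remark 1* Each addition corresponds to a step of the original proof. Conditions C7 and C8 justify the domination of the linear term by the quadratic term in the proof of its Theorem 1, and C9 justifies the Taylor expansion there. The bias $\rho_n$ corresponds to the term $I_{22}$, which is asserted to be negligible in the proof of its Theorem 3.

## 3 Counterexamples

This section shows that the additional hypotheses cannot be omitted. It is not used in the proofs of the theorems.

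Every example satisfies C1–C6. There is one observation per subject at a uniform time, the knots are equally spaced, and $p=q=1$. Unless stated otherwise, $X=1$, $\theta_0\equiv1$, $\beta_0=1$, the variables $Z$ and $\epsilon$ are independent standard normal and independent of time, and both tuning parameters equal $\delta_n^{1/2}$. The penalty is then constant near the truth. Hence a consistent local minimizer must solve the least squares normal equations with probability tending to one.

*Example 1 (C7).* Take $Z=1$. The parameters $(\theta_0,\beta_0)=(1,1)$ and $(3,-1)$ give the same law, so no estimator is consistent at both.

*Example 2 (first part of C8).* Let $Z$ be symmetric with $\Pr(|Z|>z)=z^{-3}$ for $z\ge1$, and let $\epsilon$ be $Z$ times an independent random sign. Then $\Omega=\infty$. The normal equation for $\beta$ is

$$P_nZ\epsilon=P_nZ\{\hat\theta-\theta_0+Z(\hat\beta-\beta_0)\}.$$

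The eigenvalue bound in Lemma 2 does not involve $\epsilon$, so the rates of Theorem 1 would make the right side $O_p(\delta_n)=o_p(n^{-1/3})$. But $n^{1/3}P_nZ\epsilon$ has a nondegenerate $3/2$-stable limit.

*Example 3 (second part of C8).* Let $\xi$ be an independent uniform variable. For $t>0$, put $X(t)=t^{-r}$ if $\xi\le t^{2r}$ and $X(t)=e^{-1/t}$ otherwise, and put $X(0)=1$. Then $EX(t)^2$ is continuous and positive, and $P|X|^u<\infty$ for all $0<u<2+1/r$.

A subject has both $t\le1/(K+1)$ and $\xi\le t^{2r}$ with probability $O(1/n)$. So, with probability bounded away from zero, $|XB_1|\le e^{-K}$ at all observations. Since $X>0$, the design has full rank with probability tending to one. Given a design with these two properties, the least squares coefficient of $XB_1$ is normal with variance at least $e^{2K}/n$. Consistency would force it to be $O_p(\sqrt K)$. Thus no local minimizer is consistent, and the exponent $2+1/r$ cannot be lowered.

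*Example 4 (C9).* Let $Z$ have variance $\sigma^2<1/\{2(a-1)\}$, and take $\lambda:=\lambda_{21}=(1-1/n)/a$. Then $a_n=0$ for large $n$. After $\theta$ is profiled out, a consistent local minimizer gives a local minimizer near 1 of

$$\sigma_n^2(\beta-\tilde\beta)^2+p_\lambda(\beta),$$

where $\tilde\beta$ is the least squares estimator and $\sigma_n^2\le P_nZ^2\to\sigma^2$. With probability tending to $1/2$, we have $\tilde\beta<a\lambda$. The displayed function is then strictly concave on $(\lambda,a\lambda)$ and has positive derivative on $[a\lambda,\infty)$. So it has no local minimizer near 1.

*Example 5 (the bias).* Take $Z=\mu(t)+\eta$, with $\mu$ continuous and $\eta$ an independent standard normal variable. Conditions C7–C9 hold, and $\rho_n=\langle\mu,(I-\Pi_n)\theta_0\rangle$, where $\Pi_n$ is the $L^2$ projection onto the splines.

The orthonormal functions $g_j=\sqrt2\cos(\pi jt)$ satisfy $\sum_{j=1}^{2L}\|\Pi_ng_j\|^2\le L$. Hence $\langle g_j,(I-\Pi_n)g_j\rangle\ge1/2$ for some $j\le2L$. This $g_j$ has supremum norm $\sqrt2$ and $C^r$ norm $O(K^r)$. As a bilinear form in $(\mu,\theta_0)\in C[0,1]\times C^r[0,1]$, the quantity $\sqrt n\rho_n$ therefore has norm at least of order $\sqrt nK^{-r}\to\infty$. By the uniform boundedness principle, $\sqrt n\rho_n$ is unbounded for some fixed pair $(\mu,\theta_0)$. By Theorem 3, (6) fails for this pair.

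## 4 Conclusion and discussion

Under the corrected conditions and the tuning rates (5), the partial group SCAD estimator equals least squares in the true submodel with probability tending to one. The proof does not need $Q$ to be globally convex, which in general it is not. The longitudinal structure enters only through (2) and the variance bound (7) below.

As in the original work, the dimensions are fixed and the number of observations per subject is bounded. We make no claim about a cross-validated number of knots, or about whether a particular algorithm reaches the global minimizer.

## Appendix: Proof of Theorems

Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change between occurrences. The conditions of Zhao and Xue (2012) are as follows, with the smoothness in C1 understood up to the endpoints.

**C1** $\theta_0\in C^r[0,1]$, where $r>2$.

**C2** $c\le f\le C$, and $f$ is continuously differentiable on $(0,1)$.

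**C3** $E(ZZ^T\mid t)$, $E(XX^T\mid t)$ and $E(\epsilon^2\mid t)$ are continuous on $[0,1]$, and the two matrices are positive definite.

**C4** The ratio of the largest to the smallest knot spacing is bounded, and adjacent spacings differ by $o(K^{-1})$ uniformly.

**C5** $p''_{\lambda_{1k}}(\|\gamma_{k0}\|_H)\to0$ for $k\le d$, and $p''_{\lambda_{2l}}(|\beta_{l0}|)\to0$ for $l\le s$.

**C6** $\liminf_n\liminf_{w\downarrow0}p'_\lambda(w)/\lambda>0$ for the tuning parameter $\lambda$ of each inactive coefficient. This is automatic for SCAD.

We use three standard facts about splines under C4. For the first two see DeVore and Lorentz (1993, Chap. 5), and for the third see Schumaker (1981, Corollary 6.21).

**S1** $B_j\ge0$ and $\sum_jB_j=1$. Each $B_j$ is supported on an interval of length at most $C/K$, and $B_iB_j=0$ if $|i-j|>M$.

**S2** The eigenvalues of $KH$ lie in $[c,C]$.

**S3** Each function in $C^r[0,1]$ is within $O(K^{-r})$ of a spline in the supremum norm. By density, the $L^2$ distance from any square integrable function to the splines tends to zero.

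We treat both kinds of coefficients alike by using the $p+q$ blocks

$$\alpha=(\alpha_1,\dots,\alpha_{p+q})=(H^{1/2}\gamma_1,\dots,H^{1/2}\gamma_p,\beta_1,\dots,\beta_q).$$

Let $\lambda_j$ be their tuning parameters and $\mathcal A$ the set of active blocks. Let $U$ stack $X\otimes H^{-1/2}B$ and $Z$. Let $\alpha^0$ correspond to $(\gamma_0,\beta_0)$, and $\tilde\alpha$ to the oracle estimator. Then

$$Q(\alpha)=P_n(Y-U^T\alpha)^2+\sum_jp_{\lambda_j}(|\alpha_j|),\qquad Y=U^T\alpha^0+X^TR+\epsilon .$$

By S1 and S2, $|U|\le C\sqrt K|V|$. For $j\in\mathcal A$, $|\alpha_j^0|$ has a positive limit. Define

$$G_n=P_nUU^T,\qquad S(\alpha)=P_nU(Y-U^T\alpha)=S(\alpha^0)-G_n(\alpha-\alpha^0).$$

Independence between subjects and the Cauchy–Schwarz inequality within a subject give

$$E|(P_n-P)\phi|^2\le n_0P|\phi|^2/n. \tag{7}$$

By (2), C2 and C3, uniformly over square integrable $g$,

$$P(X^Tg)^2\asymp\|g\|^2. \tag{8}$$

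The first lemma is the classical truncation argument for the Marcinkiewicz–Zygmund weak law.

**Lemma 1** *Let $\phi_n$ be nonrandom vector or matrix valued functions, of any dimensions, with $|\phi_n|\le CK|V|^2$. If $P|V|^{2+1/r}<\infty$, then $|(P_n-P)\phi_n|=o_p(1)$.*

*Proof* Put $F=|V|^2$, $\nu=1+1/(2r)$ and $m=K^{2r}$. Then $PF^\nu<\infty$, $K=m^{\nu-1}$ and $K^2/n\asymp m^{\nu-2}$. Using (7) on $\{F\le m\}$ and the triangle inequality on $\{F>m\}$,

$$E|(P_n-P)\phi_n|\le C\big[P\{F^\nu(F/m)^{2-\nu}I(F\le m)\}\big]^{1/2}+CP\{F^\nu I(F>m)\}.$$

Both terms tend to zero by dominated convergence. □

**Lemma 2** *Assume C1–C4, C7 and C8. For some constant $\kappa\in(0,1]$, the eigenvalues of $G_n$ lie in $[\kappa,1/\kappa]$ with probability tending to one. Moreover, $|S(\alpha^0)|$, $|\tilde\alpha-\alpha^0|$ and $|S(\tilde\alpha)|$ are $O_p(\delta_n)$.*

*Proof* Let $\bar\mu=\{E(XX^T\mid t)\}^{-1}E(XZ^T\mid t)$, which is bounded by C3. If $\alpha$ represents the splines $\theta$ and the vector $\beta$, then

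$$U^T\alpha=X^T(\theta+\bar\mu\beta)+(Z-\bar\mu^TX)^T\beta,$$

and the two terms are orthogonal under $P$. By (8) and C7,

$$P(U^T\alpha)^2\asymp\|\theta+\bar\mu\beta\|^2+|\beta|^2\asymp\|\theta\|^2+|\beta|^2=|\alpha|^2.$$

Lemma 1 with $\phi_n=UU^T$ now gives the eigenvalue bound.

Next, $S(\alpha^0)=P_nU\epsilon+P_nUX^TR$. By (2), (7) and C8, $E|P_nU\epsilon|^2\le CK/n$. On the event of the eigenvalue bound, the Cauchy–Schwarz inequality gives

$$|P_nUX^TR|^2=\sup_{|u|=1}\{P_n(u^TU)(X^TR)\}^2\le\kappa^{-1}P_n(X^TR)^2=O_p(K^{-2r}).$$

Hence $|S(\alpha^0)|=O_p(\delta_n)$ by (3).

Finally, $h=\tilde\alpha-\alpha^0$ vanishes outside $\mathcal A$, and $S(\tilde\alpha)=S(\alpha^0)-G_nh$ vanishes on $\mathcal A$. So $h^TG_nh=h^TS(\alpha^0)$, which gives $\kappa|h|\le|S(\alpha^0)|$. Also $|S(\tilde\alpha)|\le|S(\alpha^0)|+|h|/\kappa$. □

From now on we work on the event of the eigenvalue bound. There $Q$ attains its minimum, and expanding the square gives, for all $\alpha$ and $h$,

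$$Q(\alpha+h)-Q(\alpha)\ge\sum_j\Big\{\kappa|h_j|^2-2|S_j(\alpha)||h_j|+p_{\lambda_j}(|\alpha_j+h_j|)-p_{\lambda_j}(|\alpha_j|)\Big\}. \tag{9}$$

Recall that $0\le p_\lambda\le a\lambda^2$, that $p_\lambda(w)=\lambda w$ on $[0,\lambda]$, and that $p_\lambda$ is constant on $[a\lambda,\infty)$.

*Proof of Theorem 1* If moving from $\alpha$ to $\alpha+h$ neither increases $Q$ nor decreases the total penalty, then (9) implies

$$\kappa|h|\le2|S(\alpha)|. \tag{10}$$

Since $p''_\lambda=-1/(a-1)$ on $(\lambda,a\lambda)$, condition C5 leaves two cases for each large $n$.

In the first case, $|\alpha_j^0|\le\lambda_j$ for some $j\in\mathcal A$. Then $a_n\ge\lambda_j\ge c$. By (10) with $\alpha=0$, any global minimizer satisfies $|\hat\alpha|\le2|S(0)|/\kappa=O_p(1)$. Hence $|\hat\alpha-\alpha^0|=O_p(a_n)$.

In the second case, $|\alpha_j^0|\ge a\lambda_j+\tau_n$ for all $j\in\mathcal A$. On the ball $|\alpha-\alpha^0|\le\tau_n$, the penalty is then smallest at the centre. By (10), any minimizer of $Q$ over this ball satisfies $|\hat\alpha-\alpha^0|\le2|S(\alpha^0)|/\kappa=O_p(\delta_n)$. By C9 it is interior, and so a local minimizer, with probability tending to one.

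If $\lambda^+\to0$, the second case applies with $\tau_n\ge c$. By (9), every global minimizer $\alpha^0+h$ satisfies

$$\kappa|h|^2-2|S(\alpha^0)||h|\le a\sum_{j\in\mathcal A}\lambda_j^2\to0.$$

So with probability tending to one all global minimizers lie in the ball, and the preceding bound applies to them.

Assertions (i) and (ii) follow, since $\|\hat\theta_k-\theta_{k0}\|\le|\hat\alpha_k-\alpha_k^0|+\|R_k\|$. □

*Proof of Theorem 2* Fix $\tau>0$ such that $|\alpha_j^0|\ge3\tau$ for $j\in\mathcal A$ and large $n$. By Lemma 2 and (5), with probability tending to one,

$$|\tilde\alpha_j|\ge2\tau,\quad a\lambda_j\le\tau,\quad a\lambda_j^2<\kappa\tau^2\quad(j\in\mathcal A),\qquad\quad 2|S_j(\tilde\alpha)|<\kappa\lambda_j\quad(j\notin\mathcal A).$$

Take $\alpha=\tilde\alpha$ in (9). We check that each summand with $w=|h_j|>0$ is positive.

For $j\in\mathcal A$, we have $S_j(\tilde\alpha)=0$. If $w\le\tau$, the penalty does not change and the summand is $\kappa w^2$. If $w>\tau$, the summand is at least $\kappa\tau^2-a\lambda_j^2>0$.

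For $j\notin\mathcal A$, we have $\tilde\alpha_j=0$ and

$$\kappa w^2+p_{\lambda_j}(w)\ge\kappa\lambda_jw>2|S_j(\tilde\alpha)|w.$$

The first inequality comes from the penalty if $w\le\lambda_j$, and from the square otherwise.

Thus $\tilde\alpha$ is the unique global minimizer, and (i) and (ii) follow.

Finally, consider the convex set of points $\tilde\alpha+h$ with $|h_j|\le\tau$ for $j\in\mathcal A$ and $|h_j|\le\lambda_j$ for $j\notin\mathcal A$. The function $Q$ is convex on this set, so any local minimizer in it equals $\tilde\alpha$. By Lemma 2 and (5), a sequence within $O_p(\delta_n)$ of $\alpha^0$ lies in the set with probability tending to one. □

The last proof needs one deterministic bound. The band matrix argument is that of Demko et al. (1984).

**Lemma 3** *Under C2–C4, the functions $\mu_n$ are uniformly bounded, and $\|\mu_n-\mu\|\le Ce_n\to0$, where $e_n$ is the $L^2$ distance from $\mu$ to the spline matrices.*

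*Proof* Since $E(DX^{*T}\mid t)=0$, we have $P|Z^*-g^TX^*|^2=P|D|^2+P|(\mu-g)^TX^*|^2$. As $\mu$ is bounded by C3, the second assertion follows from (8) and S3.

The B-spline coefficients of the $l$th column of $\mu_n$ are $J^{-1}y$, where

$$J=KP(B\otimes X^*)^{\otimes2},\qquad y=KP\{(B\otimes X^*)Z_l\}.$$

By S1, C2 and C3, the entries of $y$ are bounded, and $J$ has bandwidth at most $m=d(M+1)$. By (8) and S2, its eigenvalues lie in a fixed interval $[c,C]$. Hence $J^{-1}=C^{-1}\sum_{k\ge0}(I-J/C)^k$. Each row of the $k$th power has at most $2km+1$ nonzero entries, each of modulus at most $(1-c/C)^k$. So the entries of $J^{-1}y$ are bounded uniformly in $n$, and S1 gives the first assertion. □

*Proof of Theorem 3* By Theorem 2, it suffices to treat the oracle estimator. Put $h=\tilde\alpha-\alpha^0$. Each component of $D_n$ is a linear combination of the active regressors. The normal equations therefore give $P_nD_n(Y-U^T\tilde\alpha)=0$, that is,

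$$(P_nD_nU^T)h=P_nD_n\epsilon+P_nD_nX^TR. \tag{11}$$

By Lemma 3, $|D_n|\le C|V|$. So Lemma 1 applies to $\sqrt KD_nU^T$ and to $K^{r+1}D_nX^TR$. Replacing $P_n$ by $P$ in the first and last terms of (11) thus costs $o_p(K^{-1/2}\delta_n)$ and $o_p(K^{-r-1})$, respectively. Both errors are $o_p(n^{-1/2})$ by (3).

By the definition of $\mu_n$, we have $P(D_nX^{*T}g)=0$ for every vector $g$ of splines. Hence

$$(PD_nU^T)h=\Gamma_n(\tilde\beta^*-\beta_0^*),\qquad PD_nX^TR=\rho_n.$$

For the middle term of (11), relations (2) and (7) give

$$nE|P_n(D_n-D)\epsilon|^2\le n_0P\big(|\mu_n-\mu|^2|V|^2\epsilon^2\big)\to0.$$

The limit follows from C8 and dominated convergence, because $\mu_n-\mu$ is uniformly bounded and tends to zero in measure. Thus (11) becomes

$$\sqrt n\,\{\Gamma_n(\tilde\beta^*-\beta_0^*)-\rho_n\}=\frac1{\sqrt n}\sum_{i=1}^n\int_0^1D_i\epsilon_i\,dN_i+o_p(1),$$

where $D_i$ is the value of $D$ for subject $i$. The summands are i.i.d. with mean zero and covariance $\Omega$, which is finite by C8. Also $\Gamma_n\to\Gamma$ by Lemma 3 and (8), and $\Gamma$ is positive definite by C7. The central limit theorem gives the first assertion. A nonrandom shift preserves a limit law exactly when the shift tends to zero, so (6) is equivalent to $\sqrt n\rho_n\to0$.

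Finally, $R_k=0$ for $k>d$ and $E(DX^{*T}\mid t)=0$, so $\rho_n=P\{(D_n-D)X^TR\}$. By the Cauchy–Schwarz inequality, (8) and Lemma 3,

$$\sqrt n|\rho_n|\le C\sqrt n\,e_nK^{-r}\le C\sqrt K\,e_n.$$

Suppose $\mu$ is Hölder continuous with exponent $b\in(1/2,1]$, and choose $t_j$ in the support of $B_j$. By S1, the spline $\sum_j\mu(t_j)B_j$ is uniformly within $CK^{-b}$ of $\mu$. Hence $\sqrt Ke_n\to0$, and (6) holds. □

## References

Ahmad, I., Leelahanon, S., Li, Q. (2005). Efficient estimation of a semiparametric partially linear varying coefficient model. *The Annals of Statistics, 33*, 258–283.

Cheng, M.-Y., Honda, T., Li, J., Peng, H. (2014). Nonparametric independence screening and structure identification for ultra-high dimensional longitudinal data. *The Annals of Statistics, 42*, 1819–1849.

Demko, S., Moss, W. F., Smith, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation, 43*, 491–499.

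DeVore, R. A., Lorentz, G. G. (1993). *Constructive approximation*. Berlin: Springer.

Donald, S. G., Newey, W. K. (1994). Series estimation of semilinear models. *Journal of Multivariate Analysis, 50*, 30–40.

Fan, J., Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association, 96*, 1348–1360.

Huang, J., Breheny, P., Ma, S. (2012). A selective review of group selection in high-dimensional models. *Statistical Science, 27*, 481–499.

Kim, Y., Choi, H., Oh, H.-S. (2008). Smoothly clipped absolute deviation on high dimensions. *Journal of the American Statistical Association, 103*, 1665–1673.

Schumaker, L. L. (1981). *Spline functions: Basic theory*. New York: Wiley.

Shen, X. (1997). On methods of sieves and penalization. *The Annals of Statistics, 25*, 2555–2591.

Wang, L., Li, H., Huang, J. Z. (2008). Variable selection in nonparametric varying-coefficient models for analysis of repeated measurements. *Journal of the American Statistical Association, 103*, 1556–1569.

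Xue, L., Qu, A. (2012). Variable selection in high-dimensional varying-coefficient models with global optimality. *Journal of Machine Learning Research, 13*, 1973–1998.

Zhao, P., Xue, L. (2012). Variable selection in semiparametric regression analysis for longitudinal data. *Annals of the Institute of Statistical Mathematics, 64*, 213–231.
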